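# A One-Sample Proof of the $\ell_q$ Lower Bounds for Offline Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Ma and Srebro showed that $\ell_\infty$ pessimism is minimax optimal, up to logarithmic factors, over all $\ell_q$-constrained classes of offline linear contextual bandits at once. The main theorem behind this is a lower bound of order $d^{1/p}\Lambda/\sqrt n$. We prove it from a dataset that observes each informative state once, so that the only statistical step is Bayes' rule for one coin flip. The proof gives the constant $1/4$ and holds for every coverage level $\Lambda>0$, which answers a question from their paper.

## 1 Introduction

In offline reinforcement learning, a policy must be chosen from data that may cover some actions poorly. Pessimistic learning rules respond by scoring each policy with a lower confidence bound on its value [9, 12, 14]. For linear contextual bandits, Li, Ma and Srebro [11] studied a family $\{\hat\pi_p\}_{p\ge1}$ of such rules, one for each $\ell_p$ norm. They showed that $\hat\pi_\infty$, which they call PUNC, is *adaptively minimax optimal*: it attains the best rate, up to logarithms, whichever $\ell_q$ norm is used to measure coverage.

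The upper bound in this result is short, and the work lies in the matching lower bound [11, Theorem 2]. Its proof imports a Bayes risk bound for multi-armed bandits [13] and tensorizes it over states. It then tunes and rounds the sample counts, and uses a second construction to finish the case $q=1$. We ask:

> *How much of this does the lower bound need?*

We show that none of these steps is needed. The coverage of an instance depends on both the dataset and the test distribution. The proof in [11] sets the coverage by adjusting the dataset. We fix the dataset at one observation per informative state and adjust the test distribution. The inference problem is then the same for all values of the parameters: guess the bias of a coin from one flip.

### Roadmap

Section 2 fixes the model, and Section 3 recalls the rules $\hat\pi_p$ and their guarantee. Section 4 states the lower bound, derives the theorem of [11] from it, and compares it with earlier work. Proofs are in the appendices, with the main one in Appendix C. None of them uses a result from the bandit literature.

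Our contributions are as follows.

- We give an elementary proof of the minimax lower bound of [11], using one construction for its whole range (Theorem 2 and Corollary 1).
- We extend the bound to all $\Lambda>0$, and show that for our features it is tight within a factor of $4$ (Proposition 1).
- With the same features and design, we prove that adaptivity is unique to PUNC, without any probabilistic estimate (Theorem 3).

## 2 Problem setup

We use the model of [11]. A feature mapping $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ is given. An instance $\mathcal Q$ consists of a test distribution $\rho$ on $\mathcal S$, a fixed design $\{(s_i,a_i)\}_{i=1}^n$, a parameter $\theta^\star\in\mathbb R^d$, and 1-subgaussian reward distributions $R(s,a)$ with means $\phi(s,a)^\top\theta^\star$.

A learning rule knows $\phi$ and $\rho$. It observes $\mathcal D=\{(s_i,a_i,r_i)\}_{i=1}^n$, where the rewards $r_i\sim R(s_i,a_i)$ are independent, and returns a policy $\hat\pi:\mathcal S\to\mathcal A$. The value of a policy $\pi$ is
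$$V(\pi):=x_\pi^\top\theta^\star,\qquad\text{where } x_\pi:=\mathbb E_{s\sim\rho}[\phi(s,\pi(s))].$$
The optimal policy $\pi^\star$ maximizes the mean reward in each state. We write $V^\star:=V(\pi^\star)$ and call $V^\star-V(\hat\pi)$ the suboptimality.

Let $\Sigma_{\mathcal D}:=\frac1n\sum_i\phi(s_i,a_i)\phi(s_i,a_i)^\top$. The $\ell_q$ complexity and the corresponding class of instances are
$$\mathfrak C_q:=\big\|\Sigma_{\mathcal D}^{-1/2}x_{\pi^\star}\big\|_q,\qquad \mathsf{CB}_q(\Lambda):=\{\mathcal Q:\mathfrak C_q\le\Lambda\}.$$
If $\Sigma_{\mathcal D}$ is singular, we replace it by $\Sigma_{\mathcal D}+\lambda I$ and let $\lambda\downarrow0$. The $q=1$ clause of [11, Theorem 2] already requires such a convention, because it allows $n<d$. Our hard instances have invertible $\Sigma_{\mathcal D}$ whenever $n\ge d$.

**Notation.** The exponents $p,q\in[1,\infty]$ always satisfy $1/p+1/q=1$. The standard basis of $\mathbb R^d$ is $e_1,\dots,e_d$, and we set $e_0:=0$. A random variable $X$ is $\sigma^2$-subgaussian if $\mathbb E e^{t(X-\mathbb EX)}\le e^{\sigma^2t^2/2}$ for all $t$. This implies the tail condition $\mathbb P[|X-\mathbb EX|\ge t]\le2e^{-t^2/2\sigma^2}$ used in [11]. By Hoeffding's lemma, any variable with values in $[-1,1]$ is 1-subgaussian.

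## 3 Pessimistic learning rules

In this section $\Sigma_{\mathcal D}$ is invertible, and $\hat\theta$ is the least-squares estimate of $\theta^\star$. Given a width $\beta>0$, the rule $\hat\pi_p$ returns a policy that maximizes
$$\hat V(\pi):=x_\pi^\top\hat\theta-\frac\beta2\big\|\Sigma_{\mathcal D}^{-1/2}x_\pi\big\|_q.\tag{1}$$
By duality, this is the smallest value of $\pi$ over the confidence set $\{\theta:\|\Sigma_{\mathcal D}^{1/2}(\theta-\hat\theta)\|_p\le\beta/2\}$.

**Theorem 1** (Li, Ma and Srebro). *Let $\delta\in(0,1)$ and $\beta=d^{1/p}\sqrt{8\log(2d/\delta)/n}$. With probability at least $1-\delta$,*
$$V^\star-V(\hat\pi_p)\le\beta\,\mathfrak C_q.$$

Appendix B reproduces their argument for completeness. We write $2d/\delta$ in place of their $d/\delta$ to account for both tails.

## 4 Why can no learning rule do better?

### 4.1 The minimax lower bound

All of our hard instances use the following features, which depend only on $d$:
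$$\mathcal S=\{0,1,\dots,d\},\qquad\mathcal A=\{-1,0,1\},\qquad\phi(s,a)=a\,e_s.\tag{2}$$
In a state $s\ge1$, the learner bets on the sign of $\theta^\star_s$ or abstains. State $0$ has zero features, so neither samples nor test mass placed there contribute anything.

**Theorem 2.** *Fix $d\ge1$ and the features (2). For any $n\ge1$, $\Lambda>0$ and $q\in[1,\infty]$, put*
$$k:=\min\{d,n\},\qquad\varepsilon:=\min\Big\{1,\ \frac{k^{1/p}\Lambda}{\sqrt n}\Big\}.$$
*Then*
$$\inf_{\hat\pi}\ \sup_{\mathcal Q\in\mathsf{CB}_q(\Lambda)}\mathbb E\big[V^\star_{\mathcal Q}-V_{\mathcal Q}(\hat\pi)\big]\ \ge\ \frac\varepsilon4.$$

The proof is in Appendix C. It spreads test mass $\varepsilon$ over $k$ states and hides a coin of mean $\pm1/2$ in each. Knowing the coin earns $1/2$, while having seen one flip earns at most $1/4$ on average.

The lower bound of [11] follows, with $c=1/4$.

**Corollary 1** ([11, Theorem 2]). *Fix $d\ge2$ and the features (2). Suppose that $n\ge d^{2/p}\Lambda^2$, and that either (a) $\Lambda\ge\sqrt8\,d^{1/q-1/2}$, or (b) $q=1$ and $\Lambda\ge2$. Then*
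$$\inf_{\hat\pi}\ \sup_{\mathcal Q\in\mathsf{CB}_q(\Lambda)}\mathbb E\big[V^\star_{\mathcal Q}-V_{\mathcal Q}(\hat\pi)\big]\ \ge\ \frac14\cdot\frac{d^{1/p}\Lambda}{\sqrt n}.$$

*Proof.* In case (a), $n\ge 8d^{2/p+2/q-1}=8d$, so $k=d$. In case (b), $1/p=0$. In both cases $k^{1/p}=d^{1/p}$, and the hypothesis on $n$ gives $\varepsilon=d^{1/p}\Lambda/\sqrt n$. ∎

The lower limit on $\Lambda$ served only to ensure $n\ge d$. The same conclusion therefore holds for every $\Lambda>0$ once $n\ge\max\{d,\,d^{2/p}\Lambda^2\}$. Li, Ma and Srebro asked whether faster rates become possible for small $\Lambda$ [11, Section 4.1]. For worst-case features they do not.

For the features (2), Theorem 2 has the right order for all values of the parameters, as we check in Appendix C.1.

**Proposition 1.** *In the setting of Theorem 2, the minimax expected suboptimality is at most $\varepsilon$.*

### 4.2 Adaptive optimality of PUNC

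Hölder's inequality gives $\mathfrak C_1\le d^{1/p}\mathfrak C_q$. By Theorem 1, on every instance of $\mathsf{CB}_q(\Lambda)$ with invertible $\Sigma_{\mathcal D}$, with probability at least $1-\delta$,
$$V^\star-V(\hat\pi_\infty)\le\sqrt{8\log(2d/\delta)}\cdot\frac{d^{1/p}\Lambda}{\sqrt n}.$$
The rule $\hat\pi_\infty$ depends on neither $q$ nor $\Lambda$. For $n\ge\max\{d,\,d^{2/p}\Lambda^2\}$ it thus matches Theorem 2, up to the logarithm, on all of these classes simultaneously.

The comparison can also be made entirely in probability. On our hard instances the suboptimality lies in $[0,\varepsilon]$. If its mean is at least $\varepsilon/4$, then it is at least $\varepsilon/8$ with probability at least $1/7$.

The other rules in the family are not adaptive, because their width carries the factor $d^{1/p}$ even when only one coordinate matters.

**Theorem 3.** *Fix the features (2), $n\ge d$, $0<\Lambda\le\sqrt n$, $p\ge1$ and $\beta>0$. There is an instance in $\mathsf{CB}_1(\Lambda)$ on which, with probability one,*

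1. *the rule $\hat\pi_p$ with width $\beta$ has suboptimality $\beta\Lambda/4$;*
2. *the rule $\hat\pi_\infty$ with any width $\beta'>0$ has suboptimality at most $\beta'\Lambda/2$.*

The proof is in Appendix D. To recover the separation in [11, Theorem 3 and Appendix D], take $\Lambda=\sqrt{8d}$, $\beta=\xi d^{1/p}/\sqrt n$ with $\xi$ bounded below by a positive constant, and $\beta'$ of order $\sqrt{\log d/n}$. Then $\hat\pi_p$ loses $\xi d^{1/p+1/2}/\sqrt{2n}$, while PUNC loses $O(\sqrt{d\log d/n})$. This holds with probability one for $n\ge8d$. The lower bound on $\hat\pi_p$ in [11] holds with probability at least $1/4$, for $d\ge20$ and $n\ge9d^3$.

### 4.3 Comparisons with earlier proofs

**Comparison to the tabular reduction.** The closest work is [11, Appendix C], which adapts a tabular construction of Rashidinejad et al. [12]. There, the number of samples of the rare action is a rounded function of $n,d,q$ and $\Lambda$. The proof therefore needs a bandit lower bound for arbitrary sample counts, which it takes from the Gaussian analysis of Xiao et al. [13]. Our only tuning parameter is the real number $\varepsilon$, which does not affect the distribution of the data. The hypothesis $n\ge d^{2/p}\Lambda^2$ just says that the required test mass is at most one.

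The theorem of [11] leaves the choice of features free. Their proof also shows that the hard instances can be taken tabular, whereas ours uses signed and zero features. Some departure from tabular features is necessary to reach all $\Lambda>0$ [11, Appendix C.1].

**Comparison to $\ell_2$ lower bounds.** Jin et al. [9] and Zanette et al. [14] prove lower bounds for $q=2$ at particular values of $\Lambda$. Zhu, Jordan and Jiao [15] prove an analogue for pairwise comparisons with $q=2$ and $\Lambda\ge2$.

**Origins of the ingredients.** Averaging over a hypercube of signs goes back to Assouad [1], and is standard for linear bandits [3], [10, Chapter 24]. Placing most of the mass on one uninformative point is the device of Ehrenfeucht, Haussler, Kearns and Valiant [7], and Devroye and Lugosi [4] use it with noisy labels. Zero-loss dummy contexts also appear in online lower bounds [6, 8], and [11, Appendix C.1] uses a heavy state with nonzero features. Our observation is that one null state can absorb both the surplus test mass and the surplus samples. This reduces the whole theorem to one observation per coordinate.

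## 5 Conclusion

The lower bound behind the adaptive optimality of PUNC follows from one norm computation and one posterior mean, and it holds at every coverage level. Two questions lie outside this argument.

- *Tabular features.* What is the minimax rate over $\mathsf{CB}_q(\Lambda)$ for tabular features when $\Lambda$ is near its smallest feasible value?
- *Longer horizons.* Can a construction with one observation per state capture the dependence on the horizon in linear MDPs?

## Appendix A: Further related work

Two recent papers give general lower bounds for a fixed action set. Chandak et al. [2] use a Gaussian prior to bound fixed-design simple regret from below by a Gaussian width. Di et al. [5] characterize convex offline bandit classes through a local entropy, and obtain the rate $d/\sqrt n$ for the isotropic hypercube. These results are phrased through complexity measures other than $\mathfrak C_q$, and we do not use them.

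## Appendix B: Proof of Theorem 1

Let $\Phi\in\mathbb R^{n\times d}$ have rows $\phi(s_i,a_i)^\top$, and let $\eta_i=r_i-\mathbb Er_i$. Then
$$z:=\Sigma_{\mathcal D}^{1/2}(\hat\theta-\theta^\star)=M\eta,\qquad\text{where } M:=\tfrac1n\Sigma_{\mathcal D}^{-1/2}\Phi^\top.$$
Since $MM^\top=I/n$, each coordinate of $z$ is $(1/n)$-subgaussian. By a union bound, with probability at least $1-\delta$ we have $\|z\|_\infty\le\sqrt{2\log(2d/\delta)/n}$, and hence $\|z\|_p\le\beta/2$.

On this event, Hölder's inequality gives $|x_\pi^\top(\hat\theta-\theta^\star)|\le\frac\beta2\|\Sigma_{\mathcal D}^{-1/2}x_\pi\|_q$ for every $\pi$. By (1),
$$V(\hat\pi_p)\ \ge\ \hat V(\hat\pi_p)\ \ge\ \hat V(\pi^\star)\ \ge\ V^\star-\beta\,\mathfrak C_q.\qquad∎$$

## Appendix C: Proof of Theorem 2

**The hard instances.** Let $(s_i,a_i)=(i,1)$ for $i\le k$, and $(s_i,a_i)=(0,1)$ for $k<i\le n$. Set
$$\rho(1)=\dots=\rho(k)=\varepsilon/k,\qquad\rho(0)=1-\varepsilon.$$
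For each $\theta^\star\in\{-\frac12,\frac12\}^d$, let $R(s,a)$ be the distribution on $\{-1,1\}$ with mean $\phi(s,a)^\top\theta^\star$. These rewards are 1-subgaussian.

**Step 1: each instance lies in $\mathsf{CB}_q(\Lambda)$.** We have $\Sigma_{\mathcal D}=\frac1n\sum_{s=1}^ke_se_s^\top$ and $x_{\pi^\star}=\frac\varepsilon k\sum_{s=1}^k\operatorname{sign}(\theta^\star_s)\,e_s$. Hence
$$\mathfrak C_q=\sqrt n\cdot\frac\varepsilon k\cdot k^{1/q}=\frac{\varepsilon\sqrt n}{k^{1/p}}\le\Lambda,\qquad\text{and}\qquad V^\star=\frac\varepsilon2.$$

**Step 2: every rule loses $\varepsilon/4$ on average.** Draw $\theta^\star$ uniformly from $\{-\frac12,\frac12\}^d$, and fix $1\le s\le k$. The pair $(\theta^\star_s,r_s)$ is independent of all the other rewards, and $r_s$ has the sign of $\theta^\star_s$ with probability $3/4$. By Bayes' rule,
$$\mathbb E[\theta^\star_s\mid\mathcal D]=\frac34\cdot\frac{r_s}2-\frac14\cdot\frac{r_s}2=\frac{r_s}4.$$
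The action $\hat\pi(s)$ is a function of $\mathcal D$ with $|\hat\pi(s)|\le1$. (For a randomized rule, condition also on its independent seed.) Therefore
$$\mathbb E[V(\hat\pi)]=\frac\varepsilon k\sum_{s=1}^k\mathbb E\big[\hat\pi(s)\,\theta^\star_s\big]=\frac\varepsilon k\sum_{s=1}^k\mathbb E\Big[\hat\pi(s)\,\frac{r_s}4\Big]\le\frac\varepsilon4.$$
The expected suboptimality, averaged over $\theta^\star$, is at least $\varepsilon/2-\varepsilon/4=\varepsilon/4$. So it is at least $\varepsilon/4$ on one of the instances. ∎

### C.1 Tightness of the lower bound

*Proof of Proposition 1.* Take any instance in $\mathsf{CB}_q(\Lambda)$ with the features (2). For $s\ge1$, let $n_s$ count the samples with $s_i=s$ and $a_i\ne0$, so that $\Sigma_{\mathcal D}=\operatorname{diag}(n_s/n)$. When $n_s\ge1$, the estimate $\hat\theta_s=n_s^{-1}\sum_{i:s_i=s}a_ir_i$ has mean $\theta_s^\star$ and variance at most $1/n_s$. Play $\operatorname{sign}(\hat\theta_s)$ in these states and $0$ elsewhere.

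Only states in $T=\{s\ge1:\rho(s)\theta^\star_s\ne0\}$ contribute to the suboptimality. Since $\mathfrak C_q$ is finite, $n_s\ge1$ on $T$, so $|T|\le k$. A wrong action at $s\in T$ costs at most $2\rho(s)|\theta_s^\star|$. By the one-sided Chebyshev inequality, it has probability at most $1/(1+n_s|\theta^\star_s|^2)$. Using $2u\le1+u^2$, we obtain
$$\mathbb E[V^\star-V(\hat\pi)]\le\sum_{s\in T}\frac{2\rho(s)|\theta^\star_s|}{1+n_s|\theta^\star_s|^2}\le\sum_{s\in T}\frac{\rho(s)}{\sqrt{n_s}}.$$
The last sum is at most $1$. By Hölder's inequality it is also at most $k^{1/p}\mathfrak C_q/\sqrt n$. Hence it is at most $\varepsilon$. ∎

## Appendix D: Proof of Theorem 3

**The instance.** Use the design of Appendix C. Since $n\ge d$, we have $\Sigma_{\mathcal D}=I/n$. Set
$$\rho(1)=\frac{\Lambda}{\sqrt n},\qquad\rho(0)=1-\rho(1),\qquad\theta^\star=\frac{\beta\sqrt n}4\,e_1.$$
Let every reward equal its mean, so that $\hat\theta=\theta^\star$. A policy with $\pi(1)=a$ has $V(\pi)=a\beta\Lambda/4$ and $\Sigma_{\mathcal D}^{-1/2}x_\pi=a\Lambda e_1$. In particular, $\mathfrak C_1=\Lambda$ and $V^\star=\beta\Lambda/4$.

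**The two rules.** For any exponent and any width $b>0$, the objective (1) equals
$$\hat V(\pi)=\Lambda\Big(\frac{a\beta}4-\frac{|a|\,b}2\Big).$$
For $b=\beta$ the only maximizer is $a=0$, which proves part 1.

For part 2, take $b=\beta'$. If $\beta'<\beta/2$, the only maximizer is $a=1$, and the suboptimality is zero. Otherwise, since $a=-1$ is never a maximizer, the suboptimality is at most $\beta\Lambda/4\le\beta'\Lambda/2$. ∎
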